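# Stability of Switched Linear Systems under Average Dwell Time Is $\Pi_2$-Complete, with Consequences for Quantized Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilization theorems for switched systems usually require the average dwell time to exceed a number that does not depend on the chatter bound. We determine what the best such number can be. For continuous-time linear systems with finitely many rational Hurwitz modes, the minimum average dwell times are exactly the nonnegative reals $\sup_i\inf_j a_{ij}$, where $(a_{ij})$ is a computable array of rationals. Some of these are not the limit of any computable sequence. Deciding uniform exponential stability for average dwell time $1$ and each chatter bound is $\Pi_2$-complete, even for a fixed (large) dimension and number of modes. Hence no algorithmically checkable family of certificates is both sound and complete, although such a family exists for each fixed chatter bound. Every positive number of the above form is also the exact threshold for quantized output feedback stabilization of a fully actuated plant with unstable, detectable modes, where the quantizer and the controller may depend on the chatter bound.

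## I. Introduction

A quantizer with finitely many levels can stabilize a linear plant if its scale is adjusted on line [1], [2]. A switched system with stable modes remains stable if it switches slowly on average [3]. The latter condition has two parameters: the average dwell time $\tau_a$, and the chatter bound $N_0$, which limits the size of a burst of switches.

Wakaiki and Yamamoto [4] combined these ideas for output feedback. For stabilizable and observable modes and a fine enough quantizer, they obtained asymptotic stability when $\tau_a$ exceeds a value computed from Lyapunov functions. Because they rescale the quantizer at every switch, this value does not involve $N_0$. Related sampled-data results appear in [5]–[7].

We study the question that such a theorem leaves open: what is the least admissible value of $\tau_a$, and can better criteria reach it? Under arbitrary switching and under an ordinary dwell time, there are families of Lyapunov conditions that certify every exponentially stable system [8], [9]. Converse Lyapunov theorems have also been developed for average dwell time [10]. One might therefore expect a hierarchy of tests that converges to the least value.

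We show that no such hierarchy exists. We characterize the numbers that occur as the minimum average dwell time of a rational system, and we prove that stability under a given average dwell time is $\Pi_2$-complete. The usual Lyapunov bound can exceed the true threshold by an arbitrary factor. The same thresholds occur for quantized output feedback with detectable modes, even if the controller may be redesigned freely.

The difficulty is that stability has a finite certificate for every fixed $N_0$, so an encoding of the halting problem alone cannot prove these results. We use the quantifier over $N_0$. In our systems, a solution can avoid decay only if the switching signal simulates a computation and also contains bursts. The size of the bursts determines which computation is simulated. The limiting signals that compactness forces on us have unbounded bursts, and the average dwell-time condition excludes them.

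Undecidability is known for boundedness of matrix products [11], for uniform stability under arbitrary switching in continuous time [12], and for Lyapunov stability of polynomial vector fields [13]. These results do not concern average dwell time. Our classification is in the spirit of that of entropies in [14]. We also borrow several tools:

- Hooper's recursive method [15], in a form modeled on [16] and combined with history recording [17];
- the real encoding of machines used in [18];
- planar worst-case trajectories [19] and tensor products of switched systems [20];
- LaSalle-type limit arguments [21] and interval-wise detectability [22].

Section II states the main results. Section III proves the result on stability, and Section IV the result on quantized feedback. Section V gives explicit constants, and Section VI concludes.

*Notation:* We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norm and the induced norm, $a^+=\max\{a,0\}$, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The Kronecker sum of square matrices $W_1,\dots,W_k$ is $\sum_i I\otimes\dots\otimes W_i\otimes\dots\otimes I$.

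## II. Average dwell-time thresholds of switched systems

### A. Switched linear systems

Let $\mathcal P$ be a finite set. A switching signal is a right-continuous, piecewise constant map $\sigma:[0,\infty)\to\mathcal P$, and $N_\sigma(t,s)$ counts its switches in $(s,t]$. For $\tau_a>0$ and $N_0\ge1$, let $\mathcal S(\tau_a,N_0)$ be the set of signals with
$$N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s).\tag{1}$$
In terms of the switching times, (1) says that $j-i+1\le N_0+(t_j-t_i)/\tau_a$ for $i\le j$. A signal *has average dwell time* $\tau_a$ if (1) holds for some $N_0$.

Consider the system
$$\dot x=A_\sigma x\tag{2}$$
with transition matrix $\Phi_\sigma(t,s)$.

**Assumption 2.1.** Every $A_p$ is Hurwitz and has rational entries.

We call (2) *stable on* $\mathcal S(\tau_a,N_0)$ if there are $c,\lambda>0$ with $\|\Phi_\sigma(t,0)\|\le ce^{-\lambda t}$ for all $\sigma$ in this set and all $t\ge0$. It is *stable under average dwell time* $\tau_a$ if this holds for every $N_0$, where $c$ and $\lambda$ may depend on $N_0$. The infimum $\tau^*$ of such $\tau_a$ is the *minimum average dwell time*.

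The Lyapunov method of [3] produces estimates
$$\|\Phi_\sigma(t,0)\|\le c\,\Lambda^{N_\sigma(t,0)}e^{-\lambda t}\qquad\text{for all }\sigma\text{ and }t,\tag{3}$$
with $\Lambda\ge1$ and $\lambda>0$. Let $\tau_L$ be the infimum of $(\log\Lambda)/\lambda$ over all valid estimates (3). Under Assumption 2.1, $\tau^*\le\tau_L<\infty$.

### B. Quantizer and controller

For the feedback problem, the plant is
$$\dot x=\hat A_\sigma x+u,\qquad y=C_\sigma x.\tag{4}$$
As in [2], [4], a quantizer is a map $q$ with finitely many values such that, for some $M>\Delta>0$,
$$|y|\le M\Rightarrow|q(y)-y|\le\Delta,\qquad |y|>M\Rightarrow|q(y)|>M-\Delta.\tag{5}$$
The controller observes $\sigma(t)$ and $q_\mu(y(t))=\mu q(y(t)/\mu)$. It chooses $u$ and a piecewise constant zoom parameter $\mu>0$ causally.

### C. Computability

A decision problem is in $\Pi_2$ if it has the form "for all $i$ there is $j$ such that a decidable condition holds". The problem TOT, which asks whether a program halts on every input, is $\Pi_2$-complete. Neither a $\Pi_2$-complete set nor its complement is recursively enumerable [23].

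A *$\Sigma_2$ real* is a real number $\sup_i\inf_j a_{ij}$, where $(a_{ij})_{i,j\ge1}$ is a computable array of rationals. Some $\Sigma_2$ reals are not the limit of any computable sequence of rationals [24].

A set $\mathcal K\subset[0,1]^2$ is *effectively closed* if $\mathcal K=[0,1]^2\setminus\bigcup_l O_l$ for a computable sequence of open, possibly empty, rational rectangles $O_l$.

### D. Main results

**Theorem 2.2.** *The following hold for systems (2) satisfying Assumption 2.1.*

*(i) The values of $\tau^*$, over all dimensions and numbers of modes, are exactly the nonnegative $\Sigma_2$ reals.*

*(ii) Stability under average dwell time $1$ is $\Pi_2$-complete. It remains $\Pi_2$-hard for a certain fixed dimension and number of modes, under the promise that $\tau^*\le1/2$ or $\tau^*=2$.*

*(iii) For every $\Sigma_2$ real $\alpha>0$ and every $\bar\alpha>0$, there is a system with $\tau^*=\alpha$ and $\tau_L\ge\bar\alpha$. For every $\tau_a<\alpha$, this system has a solution bounded away from zero under a signal with average dwell time $\tau_a$.*

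By (ii), any sound family of stability certificates that an algorithm can check misses some stable system. The same holds for certificates of instability. By (i), there is a single system for which no algorithm produces a sequence converging to $\tau^*$.

**Theorem 2.3.** *For every $\Sigma_2$ real $\alpha>0$, there is a plant (4) with rational matrices, unstable modes, and detectable pairs $(C_p,\hat A_p)$ that has the following properties.*

*(i) If $\tau_a<\alpha$, there is a signal with average dwell time $\tau_a$ under which no controller driven by $y$ and $\sigma$, quantized or not, makes $x$ converge to zero from every initial state.*

*(ii) If $\tau_a>\alpha$ and $N_0\ge1$, there is $M_0$ such that every quantizer with $M\ge M_0\Delta$ admits a controller, with state $\xi$ and $\xi(0)=0$, that achieves convergence of $(x,\xi)$ to zero from every $x(0)$, and Lyapunov stability uniformly over $\mathcal S(\tau_a,N_0)$.*

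*For rational plants of this type, deciding whether the conclusion of (ii) holds for $\tau_a=1$ and all $N_0$ is $\Pi_2$-hard.*

**Remark 2.4.** The obstruction is also present with observable modes. The plant $(A_p,B_p,C_p)=(A_p,0,I)$ obtained from Theorem 2.2(iii) satisfies the assumptions of [4], and its threshold for convergence is $\alpha$ under any controller. The state jumps allowed in [4] are not needed in any of our examples.

## III. The proof of the classification

We first prove the upper bounds. We then build a discrete-time relation with a prescribed density of bursts and realize it by a switched system.

### A. Upper bounds

**Lemma 3.1.** *Under Assumption 2.1, stability under a rational average dwell time is in $\Pi_2$, and $\tau^*$ is a $\Sigma_2$ real.*

*Proof.* It suffices to consider integer $N_0$. The set $\mathcal S(\tau_a,N_0)$ is invariant under time shifts. Stability on it is therefore equivalent to $\sup_\sigma\|\Phi_\sigma(T,0)\|<1$ for some integer $T\ge1$.

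Only finitely many mode sequences occur on $[0,T]$, and for each of them the switching times range over a rational polytope. Points of the polytope with coinciding times give admissible signals with fewer switches. Hence the supremum is computable, and stability on $\mathcal S(\tau_a,N_0)$ is semidecidable. This proves the first claim.

Let $a_{i1},a_{i2},\dots$ enumerate the rational $\tau_a>0$ for which (2) is stable on $\mathcal S(\tau_a,i)$. Monotonicity in $\tau_a$ gives $\tau^*=\sup_i\inf_ja_{ij}$. ∎

### B. Confining two parameters to a prescribed set

An *algebraic relation* is a set
$$F=\{(z,z')\in[0,1]^d\times[0,1]^d:\ f_0(z,z')=0\},$$
where $f_0$ is a polynomial with rational coefficients. Finite unions and intersections of such relations are again algebraic. An *orbit* is an infinite sequence $z^0,z^1,\dots$ with $(z^k,z^{k+1})\in F$ for all $k$.

**Lemma 3.2.** *From a program for an effectively closed set $\mathcal K$, one can compute an algebraic relation with $d=15$ such that two of its coordinates $(\eta,\theta)$ are constant along every orbit, and their values on orbits form exactly $\mathcal K$. The degree of $f_0$ is bounded independently of $\mathcal K$.*

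*Proof.* We use nondeterministic machines with finitely many states and instructions, an accumulator $\gamma\in[0,1]^2$, and several stacks. Each stack holds an infinite word over a finite alphabet.

An instruction leads from a given state to a given state and replaces a given, possibly empty, prefix of each stack by a given word. It also replaces $\gamma$ by
$$\gamma+e\,\big((\eta,\theta)-b\big),$$
with given $e\in\{-1,0,1\}$ and $b\in\{0,1\}^2$. It is applicable if the state and prefixes match and the new $\gamma$ lies in $[0,1]^2$. Every instruction has an inverse of the same form.

*1) A checker.* The machine $\mathcal M$ has two stacks. Its first instruction pushes bottom markers and the program for $\mathcal K$. It then works as a fixed universal Turing machine above these markers.

In round $n=1,2,\dots$, it executes one instruction with $e=1$ and any applicable $b=b_n$; at least one choice is always applicable. All its other instructions have $e=0$. Since $\gamma$ stays in $[0,1]^2$, the point $(\eta,\theta)$ lies in the closed square with center $(b_1+\dots+b_n)/n$ and half-side $1/n$. The machine stops if this square is contained in one of $O_1,\dots,O_n$.

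Consider runs from the initial state, with arbitrary initial stacks and accumulator. If $(\eta,\theta)\in\mathcal K$, none of them stops. If $(\eta,\theta)\notin\mathcal K$, all of them stop by a round that depends only on $(\eta,\theta)$. Their lengths are then bounded, since there are finitely many choices of the $b_n$ up to that round.

*2) Recursive calls.* An orbit may start anywhere, so we need a machine $\mathcal M^*$ that runs $\mathcal M$ from its initial state whatever its own starting configuration is. Add a history stack and a two-sided tape, stored in two more stacks. A tape cell is either blank or marked. A state of $\mathcal M^*$ consists of a direction $\delta=\pm1$, a leg (outbound or inbound), and a state of $\mathcal M$. There are two kinds of moves.

- *Outbound move.* Execute an instruction of $\mathcal M$, push its name on the history stack, and shift the head by $\delta$. If the new cell is marked, change the leg to inbound. Otherwise open a call.
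- *Inbound move.* Pop a name from the history stack, execute the inverse instruction, and shift the head by $-\delta$. If the new cell is marked, return. Otherwise open a call.

To *open a call*, mark the cell with the current leg and state of $\mathcal M$, reverse $\delta$, and continue outbound with $\mathcal M$ in its initial state. To *return*, restore the leg and the state of $\mathcal M$ from the mark, erase the mark, and reverse $\delta$. Each move can be written as one of finitely many instructions, whose number does not depend on $\mathcal K$.

The *size* of a call is the number of consecutive blank cells next to its mark, in its direction, when it is opened. A call of finite size $\ell$ opens subcalls of sizes less than $\ell$, because they point back to its mark. Induction on $\ell$ therefore gives the following, unless some run of $\mathcal M$ from its initial state stops. The call makes $\ell+1$ outbound moves of its own, and they are consecutive steps of a run of $\mathcal M$ from its initial state. It undoes them in $\ell+1$ inbound moves and returns, leaving the configuration as it was before the call was opened.

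A call of infinite size has only subcalls of finite size, so it carries a run of $\mathcal M$ on indefinitely. In particular, $\mathcal M^*$ has an infinite run if $(\eta,\theta)\in\mathcal K$.

*3) Every infinite run opens calls of unbounded or infinite size.* Suppose that all calls opened in some infinite run have size at most $\ell$. They all return without net effect. Delete them and consider the infinitely many remaining moves.

No leg can cross $\ell+2$ consecutive blank cells. Indeed, an outbound leg would open a call of size greater than $\ell$ at the last of them, and an inbound leg would do so at the first. Hence the remaining moves include infinitely many returns.

Let $I$ be the maximal blank interval containing the head just after one of these returns. The next return erases a mark adjacent to $I$, reached from within $I$. Afterward, $I$ lies in direction $-\delta$ from the head. There are two cases.

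- If the restored leg is inbound, the next move opens a call of size $|I|-1$.
- If it is outbound, the next move either opens a call of size $|I|+1$, or meets a mark, after which the head steps back and opens a call of size $|I|$.

The blank interval grows at every return, so these sizes cannot stay below $\ell+1$. This is a contradiction.

By 1) and 2), it follows that $\mathcal M^*$ has an infinite run if and only if $(\eta,\theta)\in\mathcal K$.

*4) Polynomial equations.* For a stack with alphabet $\{0,\dots,k-1\}$, put $\pi_a(x)=(2a+x)/(2k)$, and extend this notation to words by composition. The intervals $\pi_a([0,1])$ are disjoint. Decode $x\in[0,1]$ into an infinite word by the rule $\operatorname{dec}(\pi_a(x))=a\operatorname{dec}(x)$, with $\operatorname{dec}(x)=000\cdots$ outside these intervals.

Use one coordinate for the state, five for the stacks, five auxiliary coordinates $x_i$, two for $\gamma$, and two for $(\eta,\theta)$. Replacing the prefix $v$ by $w$ on stack $i$ is expressed by $z_i=\pi_v(x_i)$ and $z_i'=\pi_w(x_i)$. Thus each instruction, together with $(\eta',\theta')=(\eta,\theta)$, is a system of rational affine equations. Let $F$ be the union of their solution sets.

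Every orbit of $F$ decodes to an infinite run. Conversely, every infinite run gives an orbit if the word $a_1a_2\cdots$ is encoded by $\lim_n\pi_{a_1\cdots a_n}(0)$. ∎

### C. Generating bursts

Suppose that the first coordinate $z_1$ lies in $\{0,1\}$ along all orbits of $F$. The *upper density* of an orbit is the infimum of the numbers $\rho$ for which there is a constant $c$ with
$$\sum_{k=i}^{j-1}z_1^k\le\rho\,(j-i)+c\qquad(0\le i<j).\tag{6}$$
Let $\rho(F)$ be the infimum of the upper densities of all orbits. For an integer $r\ge2$, define
$$m(\eta)=\sum_{j\ge0}\Big(\frac{2^{-j}}r-\eta\Big)^+\le\frac2r,\qquad D(\eta,\theta)=\frac{\theta+m(\eta)}{1+m(\eta)}.$$

**Lemma 3.3.** *Let $\mathcal K$ be effectively closed and contain $(0,0)$. One can compute an algebraic relation $F$ with $d=21$, with degree bounded independently of $\mathcal K$, and with $z_1\in\{0,1\}$ along orbits, such that*
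$$\rho(F)=\min\big\{1,\ \inf\{D(\eta,\theta):(\eta,\theta)\in\mathcal K,\ \eta>0\}\big\}.\tag{7}$$
*Moreover, some orbit satisfies $\liminf_n\frac1n\sum_{k<n}z_1^k\le2/r$.*

The strict inequality $\eta>0$ in (7) is what takes the problem beyond the halting problem.

*Proof.* Let $\omega=(\sqrt5-1)/2$. In parallel with the relation of Lemma 3.2, update variables $g\in[0,2r]$ and $\varphi,\chi\in[0,1]$ by one of two steps.

- *Doubling step*, allowed if $g\le1$: $\ z_1=1$, $\ g'=2g$, $\ \varphi'=\varphi$, $\ \chi'=\chi$.
- *Rotation step*, allowed if $g\ge1$: $\ z_1\in\{0,1\}$, $\ \chi'=\chi+\theta-z_1$, $\ \varphi'-\varphi-\omega\in\{0,-1\}$, $\ g'=r(\eta+\varphi')$.

One of these steps is always possible. The two inequalities can be written as $g=v$ and $g=1+2rv$ with a slack coordinate $v\in[0,1]$. The number $\omega$ is a coordinate satisfying $\omega^2+\omega=1$. We obtain an algebraic relation with the six new coordinates $z_1,g/(2r),\varphi,\chi,v,\omega$.

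After a rotation step that produces $\varphi$, the number of consecutive doubling steps lies between
$$n^-(\varphi)=\#\{j\ge0:2^jr(\eta+\varphi)<1\}\quad\text{and}\quad n^+(\varphi)=\#\{j\ge0:2^jr(\eta+\varphi)\le1\}.$$
Both functions have integral $m(\eta)$ over $[0,1]$. An orbit with finitely many rotation steps has upper density $1$. Consider an orbit with infinitely many.

If $\eta>0$, then $n^\pm$ are bounded step functions. Their averages along an irrational rotation converge to $m(\eta)$, uniformly in the starting point. Hence $N$ consecutive rotation steps, together with the doubling steps that follow each of them, comprise $N(1+m(\eta))+o(N)$ steps, uniformly in their position. Since $\chi\in[0,1]$, the sum of $z_1$ over these steps is $N(\theta+m(\eta))+o(N)$. The upper density is therefore $D(\eta,\theta)$. Such an orbit exists for every $(\eta,\theta)\in\mathcal K$ with $\eta>0$: start with a rotation step.

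If $\eta=0$, then $\varphi$ comes arbitrarily close to $0$, so $n^-(\varphi)$ is unbounded along the orbit. The orbit contains arbitrarily long runs with $z_1=1$, and its upper density is $1$. This proves (7).

Finally, take $(\eta,\theta)=(0,0)$ and $z_1=0$ at every rotation step. By Birkhoff's theorem, for almost every initial $\varphi$ the mean number of doubling steps per rotation step tends to $m(0)=2/r$. This gives the last claim. ∎

### D. Realizing a relation by a switched system

A *factor* is a family $(W_p)_{p\in\mathcal P}$ of matrices, together with a continuous, positive definite function $\nu$ that is positively homogeneous of degree one and does not increase along any mode. A signal on $\mathbb R$ or $[0,\infty)$ is *extremal* for the factor if $\dot w=W_\sigma w$ has a nonzero solution on which $\nu$ is constant.

Given finitely many factors, let $A_p$ be the Kronecker sum of their matrices for mode $p$. Then $\Phi_\sigma$ is the tensor product of their transition matrices, and its norm is the product of their norms.

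**Lemma 3.4.** *If a signal is extremal for every factor, then (2) has a solution bounded away from zero under that signal. If (2) is not stable on $\mathcal S(\tau_a,N_0)$, then some signal on $\mathbb R$ satisfying (1) is extremal for every factor.*

*Proof.* For the first claim, take the tensor product of the solutions with constant $\nu$.

For the second, for every integer $k\ge1$ there is $\sigma_k\in\mathcal S(\tau_a,N_0)$ with $\|\Phi_{\sigma_k}(k^2,0)\|\ge1/2$. The transition matrices of the factors are uniformly bounded. Hence each factor has a solution with $\nu=1$ at time $0$ and $\nu\ge c$ at time $k^2$, where $c>0$ is independent of $k$. On some subinterval of length $k$, the sum of these functions $\nu$ decreases by $O(1/k)$. Shift the midpoint of this subinterval to $0$.

By (1), the number of switches on each bounded interval is bounded. A diagonal subsequence therefore has convergent switching times and mode sequences. After intervals of length zero are removed, the limit is a signal on $\mathbb R$ satisfying (1). Along a further subsequence the solutions converge locally uniformly, and each limit has constant $\nu\ge c$. ∎

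The first factor will act as a clock. Let $\zeta\in(0,1)$ satisfy $\zeta+\zeta^{-1}=1+\sqrt3$, and put $h=\log(1/\zeta)=0.8314\ldots$. Note that $\pi/4<h<\pi/2$.

**Lemma 3.5.** *There is a factor with two integer Hurwitz matrices whose extremal signals on $\mathbb R$ are exactly those that alternate between the two modes at intervals of length $h$.*

*Proof.* Put $b=(1+\zeta^3)/(\zeta-\zeta^2)$. Direct calculation gives
$$b\zeta-1=\zeta^2(b+\zeta),\qquad b^2=9+6\sqrt3,\qquad 2b(\zeta^{-1}-\zeta)=b^2-3.\tag{8}$$
Consider first the planar pair
$$H_1=\begin{bmatrix}-2&-b\\0&-1\end{bmatrix},\qquad H_2=JH_1J^{-1}=\begin{bmatrix}-1&0\\b&-2\end{bmatrix}.$$
Let $\Gamma$ be the right-angled sector between the rays through $(\zeta,1)$ and $(-1,\zeta)$. On $\Gamma\setminus\{0\}$, the ratio $\varrho=x_1/x_2$ lies in $[-1/\zeta,\zeta]$, and $\varrho+b>0$. Define
$$\nu(x)=\frac{x_2^2}{x_1+bx_2}\quad\text{on }\Gamma\setminus\{0\},$$
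and extend $\nu$ by $\nu(Jx)=\nu(x)$ and $\nu(0)=0$. The first identity in (8) shows that $\nu$ is continuous.

In $\Gamma$, the mode $H_1$ preserves $\nu$ and gives $\dot\varrho=-(\varrho+b)$. By (8), it crosses $\Gamma$ counterclockwise in time $h$. The mode $H_2$ gives
$$\frac{d}{dt}\log\nu=\frac{2b\varrho^2+(b^2-3)\varrho-2b}{\varrho+b}=\frac{2b(\varrho-\zeta)(\varrho+1/\zeta)}{\varrho+b},$$
which is negative in the interior of $\Gamma$. The same holds in $-\Gamma$, and the roles of the two modes are exchanged in $\pm J\Gamma$. Both modes cross all four boundary rays transversally and counterclockwise. Thus $\nu$ never increases, and it is constant exactly when $H_1$ is used in $\pm\Gamma$ and $H_2$ in $\pm J\Gamma$.

To obtain integer entries, take
$$\begin{bmatrix}-2I&-I\\0&-I\end{bmatrix},\qquad\begin{bmatrix}-I&0\\U&-2I\end{bmatrix},\qquad U=\begin{bmatrix}0&27\\1&18\end{bmatrix}.$$
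The eigenvalues of $U$ are $9\pm6\sqrt3$, so diagonalizing $U$ splits this pair into two planar pairs. The first is similar to $(H_1,H_2)$. In the second, both matrices have negative definite symmetric part, because $|9-6\sqrt3|<2$. Adding the Euclidean norm of the second component to $\nu$ completes the proof. ∎

**Theorem 3.6.** *Let $F$ be an algebraic relation that has an orbit, with $z_1\in\{0,1\}$ along all orbits, and let $r\ge1$ be an integer. One can compute a system satisfying Assumption 2.1, with $8d+4+2r$ modes, such that*
$$\tau^*=\frac{4h}{8d+4+2r\rho(F)}.\tag{9}$$
*Its dimension depends only on $d$, $r$, and a bound on the degree of $f_0$. Every orbit yields a signal, made of cycles of length $4h$ with $8d+4+2rz_1^k$ switches in cycle $k$, under which some solution is bounded away from zero.*

*Proof.* Put $n=4d+r$ and $\varepsilon=1/(4n)$. For $s\in\mathbb R^n$, let $Z_i=\varepsilon^{-1}\sin s_i-1$ and
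$$f(s)=f_0(Z_1,\dots,Z_{2d})^2+\sum_{i=1}^{2d}\big(Z_i(1-Z_i)-Z_{2d+i}^2\big)^2+\sum_{i=4d+1}^{n}(\sin s_i-\varepsilon Z_1)^2.$$
If $f(s)=0$, then
$$(Z_1,\dots,Z_{2d})\in F,\qquad \tfrac\varepsilon2\le\sin s_i\le2\varepsilon\ \ (i\le4d),\qquad \sin s_i=\varepsilon Z_1\ \ (i>4d).\tag{10}$$
If in addition $s\in[0,\pi/2]^n$, then $\sum_is_i\le n\pi\varepsilon=\pi/4<h$.

Write $f(s)=c^\top w(s)$ with $c$ rational. Here $w(s)$ consists of the constant $1$ and the pairs $(\cos k^\top s,\ \sin k^\top s)$, where $k$ ranges over a finite subset of $\mathbb Z^n$ that contains the unit vectors and is determined by the degree bound. There are commuting, skew-symmetric integer matrices $\Omega_i$ with $w(s)=\exp(\sum_is_i\Omega_i)\,w(0)$.

*1) Modes and factors.* The modes are grouped into four phases $j\in\mathbb Z_4$. Phases $1$ and $3$ have one mode each. Phases $j=0,2$ have the modes $(j,i)$ with $0\le i\le n$. We use the following factors.

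- *Clock.* The pair of Lemma 3.5, with the first matrix in even phases and the second in odd phases.
- *Order tests.* For each $j\in\mathbb Z_4$, a plane with matrix $J$ in phase $j-1$, $-J$ in phase $j$, and $-\operatorname{diag}(0,1)$ in the other two phases.
- *Polynomial test.* The matrix is $\Omega_i$ in mode $(0,i)$ and $-\Omega_i$ in mode $(2,i)$, where $\Omega_0=0$. It is $-cc^\top$ in phase $1$, and minus the orthogonal projection onto $w(0)^\perp$ in phase $3$.
- *Link tests.* For each $1\le i\le d$, a plane with matrix $J$ in mode $(2,d+i)$, $-J$ in mode $(0,i)$, $-\operatorname{diag}(0,1)$ in phase $1$, and $0$ otherwise.

In every test, $\nu$ is the Euclidean norm. Each matrix of a test is either skew-symmetric or of the form $-P$ with $P$ positive semidefinite, in which case we call $P$ a *damping*. A solution with constant norm rests in $\ker P$ while that damping acts.

The Kronecker sums $A_p$ are rational. They are Hurwitz because the clock matrices are Hurwitz and no test matrix has an eigenvalue with positive real part.

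*2) The order of the phases.* Let a signal on $\mathbb R$ be extremal for all factors. By Lemma 3.5, the parity of the phase changes exactly every $h$ time units.

Let $\vartheta_j\in\mathbb R/\pi\mathbb Z$ be the angle of the constant-norm solution of the $j$th order test. In phase $j$,
$$\dot\vartheta_j=-1,\qquad\dot\vartheta_{j+1}=1,\qquad\vartheta_{j+2}=\vartheta_{j+3}=0.$$
Hence $\psi=\sum_j\vartheta_j$ is constant. At a change of phase, at most one angle is nonzero, and all four vanish if the two phases differ by $2$.

A maximal interval of phase $j$ has length in $(0,h]$. At its two ends, $\vartheta_j$ therefore takes two distinct values in $\{0,\psi\}$. Thus $\psi\ne0$, the phase always changes by $\pm1$, and every such interval has length $h$. It follows that $\psi=\pm h$ modulo $\pi$, and these two cases are distinct. If $\psi=h$, then $\vartheta_j$ runs from $\psi$ to $0$, and the next phase is always $j+1$. If $\psi=-h$, the next phase is always $j-1$.

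The second case is impossible. In phase $3$, the state of the polynomial test is a nonzero multiple of $w(0)$. If phases $2$ and $1$ followed, we would have $f(-s)=0$ for some $s\in[0,h]^n$, contrary to (10). So the phases form cycles $0,1,2,3$.

*3) The data in a cycle.* Let $s_i^k$ and $\tilde s_i^k$ be the total times spent in modes $(0,i)$ and $(2,i)$ during cycle $k$, for $1\le i\le n$. Phase $1$ of the polynomial test gives $f(s^k)=0$. Phase $3$ shows that $w(s^k-\tilde s^k)$ is a multiple of $w(0)$. Comparing the constant coordinate and the coordinates of the unit vectors gives $\tilde s^k=s^k$.

The link tests give $\tilde s^k_{d+i}=s_i^{k+1}$ modulo $\pi$, and hence equality. Therefore $z^k=(Z_1,\dots,Z_d)(s^k)$, $k\ge0$, is an orbit of $F$.

By (10) and $\sum_i s_i^k<h$, each even phase of cycle $k$ uses the modes with $i=0,\dots,4d$. It also uses the remaining $r$ modes if $z_1^k=1$. So the cycle contains at least
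$$2(4d+1+rz_1^k)+2=8d+4+2rz_1^k$$
switches. If the signal satisfies (1), summing over consecutive cycles gives $8d+4+2r\rho(F)\le4h/\tau_a$. By Lemma 3.4, the system is stable under every average dwell time greater than the right side of (9).

*4) From an orbit to a signal.* Given an orbit, choose $s^k\in[0,\pi/2]^n$ with $f(s^k)=0$ and $(Z_1,\dots,Z_{2d})=(z^k,z^{k+1})$. In both even phases of cycle $k$, visit each mode $i$ with $s_i^k>0$ once, for time $s_i^k$, and spend the rest of the time $h$ in mode $i=0$. Spend time $h$ in each odd phase. This gives the stated number of switches.

The signal is extremal for every factor. Start the clock on the ray through $(\zeta,1)$, the order tests at angles $(h,0,0,0)$, the polynomial test at $w(0)$, and the $i$th link test at angle $s_i^0$. Lemma 3.4 then gives a solution bounded away from zero.

If $\tau_a$ is less than the right side of (9), some orbit satisfies (6) with $8d+4+2r\rho\le4h/\tau_a$. Its signal satisfies (1) for some $N_0$, because an interval meets at most two incomplete cycles. This proves (9). ∎

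### E. Completion of the proof of Theorem 2.2

Fix rationals $0<\alpha_-<\alpha_+$. For $d=21$, multiplying all $A_p$ by a rational $\kappa>0$ turns (9) into
$$\tau^*=\Theta(\rho(F)),\qquad\Theta(\rho)=\frac{4h}{\kappa\,(172+2r\rho)}.$$
The ratio $\Theta(2/r)/\Theta(1)=(172+2r)/176$ is unbounded in $r$. We can therefore choose $r\ge2$ and $\kappa$ with
$$\Theta(1)\le\alpha_-,\qquad\Theta(2/r)\ge\alpha_+.\tag{11}$$

Let $\alpha=\sup_i\inf_ja_{ij}\le\alpha_+$. Replacing $a_{ij}$ by $\max_{i'\le i}\min_{j'\le j}a_{i'j'}$, we may assume that $\alpha_i=\inf_ja_{ij}$ is nondecreasing in $i$. Put
$$\mathcal K=\big\{(\eta,\theta)\in[0,1]^2:\ \text{for all }i,j,\ \ \eta\le1/i\ \text{ or }\ \Theta(D(\eta,\theta))\le a_{ij}\big\}.$$
The function $\Theta\circ D$ is computable, so $\mathcal K$ is effectively closed, uniformly in the array. It contains $(0,0)$. Apply Lemma 3.3 and Theorem 3.6 with this $\mathcal K$ and the same $r$, and scale by $\kappa$.

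If $(\eta,\theta)\in\mathcal K$ and $\eta>0$, then $\Theta(D(\eta,\theta))\le\alpha_i\le\alpha$ for every $i>1/\eta$. Conversely, the continuous function $\theta\mapsto\Theta(D(1/i,\theta))$ is at least $\alpha_+$ at $\theta=0$ and equals $\Theta(1)$ at $\theta=1$. If $\alpha_i\ge\Theta(1)$, it takes the value $\alpha_i$ at some $\theta$. This point $(1/i,\theta)$ lies in $\mathcal K$, because $\alpha_i\le a_{i'j}$ for all $i'>i$ and all $j$. By (7),
$$\tau^*=\max\{\Theta(1),\alpha\}.\tag{12}$$

Given a $\Sigma_2$ real $\alpha>0$, choose $\alpha_-<\alpha$ and $\alpha_+\ge\max\{\alpha,\bar\alpha\}$. Then $\tau^*=\alpha$. The value $0$ is attained by $A_p=-I$. Together with Lemma 3.1, this proves (i).

The last claim of Lemma 3.3 and Theorem 3.6 give a solution bounded away from zero under a signal with
$$\liminf_{t\to\infty}\frac{N_\sigma(t,0)}t\le\frac1{\Theta(2/r)}.$$
Every estimate (3) must therefore satisfy $(\log\Lambda)/\lambda\ge\Theta(2/r)\ge\bar\alpha$. Together with step 4 of the proof of Theorem 3.6, this proves (iii).

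For (ii), fix $\alpha_-=1/2$ and $\alpha_+=2$. Given a program, let $a_{ij}=0$ if it halts within $j$ steps on each of its first $i$ inputs, and let $a_{ij}=2$ otherwise. By (12), $\tau^*\le1/2$ if the program halts on every input, and $\tau^*=2$ if it does not. The construction is effective, and $d$, $r$, and the degree bound do not depend on the program. This reduces TOT to stability under average dwell time $1$, with fixed dimension and number of modes. Lemma 3.1 gives membership in $\Pi_2$. ∎

## IV. The proof of the quantized feedback result

We prove Theorem 2.3 in four steps.

*1) The plant.* Take the system of Section III-E with $\tau^*=\alpha$. Let $C_p$ be the Kronecker sum of the dampings acting in mode $p$, with a zero matrix for every other factor. Each $C_p$ is positive semidefinite, and it is nonzero because of the order tests. Put $\hat A_p=A_p+LC_p$, where the integer $L>0$ is so large that every $\hat A_p$ has positive trace. Then each mode is unstable. It is detectable because $\hat A_p-LC_p$ is Hurwitz.

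Let $\tau_a<\alpha$. Step 4 of the proof of Theorem 3.6 gives a signal with average dwell time $\tau_a$ and a solution $x_*$ of (2) bounded away from zero. This solution is a tensor product of vectors in the kernels of the active dampings, so $C_\sigma x_*=0$. Hence $\dot x_*=\hat A_\sigma x_*$.

Adding $x_*$ to a closed-loop solution of (4) produces another solution with the same input and output. The two cannot both converge to zero. This proves (i).

*2) The update rule.* Let $\tau_a>\alpha$ and fix $N_0$. Choose $T$ with $\|\Phi_\sigma(T,0)\|\le1/8$ on $\mathcal S(\tau_a,N_0)$. Let $\Psi_k(t)$ be the transition matrix of $\dot x=\hat A_\sigma x$ from $kT$ to $t$, and put $I_k=[kT,(k+1)T)$. This equation can be written as $\dot x=A_\sigma x+Ly$. Variation of constants therefore gives $c>0$, independent of $k$ and $\sigma$, such that
$$|\Psi_k((k+1)T)v|\le\frac{|v|}8+c\sup_{t\in I_k}|C_{\sigma(t)}\Psi_k(t)v|\qquad\text{for all }v.\tag{13}$$
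Set
$$G=e^{T\max_p\|\hat A_p\|},\qquad C_{\max}=\max_p\|C_p\|,\qquad M_0=2+80\,cGC_{\max}.$$

On $I_k$, use a constant zoom parameter $\mu_k$, with $\mu_0=1$, and the controller
$$\dot\xi=-\lambda\xi,\qquad u=-(\hat A_\sigma+\lambda I)\xi,\qquad\text{where } e^{-\lambda T}=1/4.$$
Write $\xi_k=\xi(kT)$, $e_k=x(kT)-\xi_k$, and $E_k=16c\Delta\mu_k$. On $I_k$ we have $x(t)-\xi(t)=\Psi_k(t)e_k$.

Call $I_k$ *successful* if $|q_{\mu_k}(y(t))|\le(M-\Delta)\mu_k$ on $I_k$ and some $v$ with $|v|\le E_k$ satisfies
$$\big|q_{\mu_k}(y(t))-C_{\sigma(t)}\big(\xi(t)+\Psi_k(t)v\big)\big|\le\Delta\mu_k\qquad(t\in I_k).$$
These vectors $v$ form a compact convex set. Let $v_k$ be its element of least norm. At time $(k+1)T$, update as follows.

- After a success, add $\Psi_k((k+1)T)v_k$ to $\xi$ and set $\mu_{k+1}=\mu_k/2$.
- Otherwise, leave $\xi$ unchanged and set $\mu_{k+1}=4G\mu_k$.

*3) Convergence.* On a successful interval, (5) shows that the quantization error is at most $\Delta\mu_k$. Applying (13) to $e_k-v_k$ gives
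$$|e_{k+1}|\le\frac{|e_k|+E_k}8+2c\Delta\mu_k=\frac{|e_k|}8+\frac{E_k}4.$$
On an unsuccessful interval, $|e_{k+1}|\le G|e_k|$. In both cases,
$$\frac{|e_{k+1}|}{E_{k+1}}\le\frac14\,\frac{|e_k|}{E_k}+\frac12.$$
Hence $|e_k|\le E_k$ for all large $k$. Moreover, $|\xi_{k+1}|\le|\xi_k|/4+GE_k$ and $E_{k+1}\ge E_k/2$, so $|\xi_k|\le4GE_k$ for all $k$ by induction.

If $|e_k|\le E_k$, then on $I_k$
$$|y(t)|\le5GC_{\max}E_k\le(M-2\Delta)\mu_k.$$
The interval is then successful, and $v=e_k$ is admissible. Thus $E_k$ is eventually halved at every step, and $(x,\xi)\to0$.

*4) Lyapunov stability.* If $|x(0)|\le E_0$, then $|e_k|\le E_k$ for all $k$. Every interval is successful, and $|v_k|\le|e_k|$ by minimality. Therefore
$$|e_k|+|\xi_k|\le\min\big\{(3G)^k|x(0)|,\ 5G\,2^{-k}E_0\big\}.$$
The supremum of the right side over $k$ tends to zero with $|x(0)|$, independently of $\sigma$. On $I_k$, both $|x|$ and $|\xi|$ are at most $G(|e_k|+|\xi_k|)$. This proves (ii).

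Steps 1–4 apply equally to the systems in the reduction from TOT, and the plant is computable from the system. This gives the claimed $\Pi_2$-hardness. ∎

## V. Numerical example

The clock has $\zeta=0.43542\ldots$ and $4h=3.32577\ldots$. Take $r=300$ and $\kappa=1/110$. The resulting systems have $772$ modes, and
$$\Theta(1)\approx0.4739,\qquad\Theta(2/r)\approx2.0786.$$
Thus (11) holds with $\alpha_-=1/2$ and $\alpha_+=2$. The array $(a_{ij})$ enters only through the vector $c$, so only the matrix of phase $1$ varies within this family.

For the program that searches for a pair of twin primes above its input, the system has $\tau^*=\Theta(1)$ if there are infinitely many twin primes, and $\tau^*=2$ otherwise. In either case, no estimate (3) gives a threshold below $2.07$.

For a second example, number the programs by $e=1,2,\dots$ and let
$$\alpha=1+\sum_{e\notin\mathrm{TOT}}4^{-e}.$$
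This is a $\Sigma_2$ real: let $a_{ij}$ be $1$ plus the sum of $4^{-e}$ over those $e\le i$ that fail to halt within $j$ steps on one of their first $i$ inputs. Some member of the family therefore has $\tau^*=\alpha$. A computable sequence converging to $\alpha$ would determine each base-$4$ digit in the limit, and hence decide TOT in the limit, which is impossible [23].

## VI. Concluding remarks

We have characterized the minimum average dwell times of switched linear systems with rational Hurwitz modes, and we have shown that their positive values also occur as thresholds for quantized output feedback. Stability for a fixed chatter bound always has a finite certificate, whereas stability for all chatter bounds need not. Some conservatism is therefore unavoidable in any general, checkable criterion whose threshold is independent of $N_0$.

Our examples have many modes and large dimension, and the autonomous ones are marginally stable under arbitrary switching. The results do not exclude exact criteria in low dimension or for generic systems. We also leave open whether the resolution $M/\Delta$ in Theorem 2.3 can be chosen independently of the chatter bound.
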